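# Tracking the Median in Open Multi-Agent Systems: Paracontractivity Requires Messages of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open operator theory certifies a distributed algorithm through two properties: the iteration is paracontractive, and its fixed points move at a speed proportional to that of the data. This article asks whether any protocol that computes the median can have these properties. Under mild regularity assumptions, each of them forces at least $\lfloor\log_2(n+1)\rfloor$ real numbers per step across every balanced cut of a network of $n$ agents. Hence no protocol with messages of fixed size has them on all networks. For nonexpansive piecewise affine protocols, fixed-size messages also limit the worst-case convergence of the estimates to a polynomial rate. Conversely, both properties are attained with $O(\log^4 n)$ numbers per link on every connected graph, and with $2\lceil\log_2(n+1)\rceil-1$ on a double star. As an application, we show that the worst-case error of Open ADMM for the median has order $1/k+\sqrt\sigma$ after $k$ steps with signals of speed $\sigma$.

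**Index Terms:** Open networks, dynamic consensus, median, paracontractive operators, shadow distance, ADMM.

## I. Introduction

A network whose members come and go often needs a statistic that a few faulty members cannot corrupt. Sensors fusing measurements and robots agreeing on a reference are typical cases, and the median is the usual choice. It has been tracked in open networks in continuous time [4], and estimated with vanishing step sizes over random graphs [5].

Deplano, Bastianello, Franceschelli and Johansson [1], building on [2], [3], analyze open networks through a theory of open operators. It yields linear convergence, and a tracking error proportional to the speed of the data, when the iteration is paracontractive and its fixed points vary proportionally to the data in the *shadow distance*. They apply their Open ADMM to the average, the maximum and the median, on networks that may grow without bound. We ask whether the two hypotheses can hold for the median, for this algorithm or any other.

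**Table I.** Median protocols with constant parameters. Errors are worst-case over bounded sets of signals and initial states.

| Protocol | Numbers per link | Hypotheses of [1] | Error at step $k$, constant signals |
|---|---|---|---|
| Open ADMM [1] (Theorem 4) | $2$ | Both fail | $\Theta(1/k)$ |
| Any exact nonexpansive piecewise affine protocol on a long path (Theorems 1–2) | $q$, fixed | Both fail | $\Omega(k^{-2q-1})$ |
| This work, double star (Theorem 3) | $2\lceil\log_2(n+1)\rceil-1$ | Both hold | Zero in finite time |
| This work, any graph (Theorem 3) | $O(\log^4n)$ | Both hold | Zero in finite time |

The **first contribution** is a logarithmic lower bound on the message size under either hypothesis. Known bounds for distributed selection [6], [7] concern the total cost of terminating algorithms and do not constrain a protocol that runs forever. Real-valued messages are studied in [8]–[10], from which we take the idea of splicing two executions. The differential rank conditions used there detect nothing here, because the median is locally one coordinate wherever the signals are distinct. Our obstruction comes from nested ties among the signals.

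The **second contribution** shows that the obstruction also affects the estimates. With fixed-size messages, nonexpansive piecewise affine protocols converge at best polynomially in the worst case.

The **third contribution** is a contractive protocol with messages of polylogarithmic size. It follows the interval-narrowing plan of [6], [11], [12]. The new point is to make every transmitted number a Lipschitz function of the signals, which excludes counts and comparison bits.

As a **fourth contribution**, we determine the worst-case orders of convergence and tracking of Open ADMM for the median.

*Structure of the manuscript:* Section II states the problem. Section III proves the lower bounds, and Section IV constructs the protocols. Section V treats Open ADMM, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem of Interest: Median Protocols and Their Sets of Interest

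Norms are Euclidean unless marked otherwise. We write $d$ for the infimal distance between points or sets, and $\operatorname{proj}(z,\mathcal X)$ for the set of points of $\mathcal X$ nearest to $z$. The shadow distance of [1] is
$$d_{\rm SH}(\mathcal X,\mathcal Y)=\sup_z d\big(\operatorname{proj}(z,\mathcal X),\operatorname{proj}(z,\mathcal Y)\big).$$
A map is *piecewise affine* if it is continuous and is affine on each of finitely many polyhedra covering its domain. It is *piecewise linear* if it is also positively homogeneous.

### A. Protocols and sets of interest

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, and $n=|\mathcal V|\ge3$ is odd. Agent $i$ has neighbors $\mathcal N^i$, degree $\eta^i$ and a scalar signal $u^i_k$. The sorted entries of $u$ are $u_{(1)}\le\dots\le u_{(n)}$, and $\operatorname{med}(u)=u_{(h)}$ with $h=(n+1)/2$. The signals have *speed* $\sigma$ if $\|u_{k+1}-u_k\|_\infty\le\sigma$ for all $k$.

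An open network may stay unchanged for arbitrarily long. We study such a period, and treat the state left by earlier arrivals and departures as an arbitrary initial condition.

**Definition 1 (Protocol).** A protocol on $\mathcal G$ has finite-dimensional states $x^i$, messages $s^{ij}$ from $i$ to $j\in\mathcal N^i$, and scalar outputs $y^i$, related by
$$s^{ij}_k=\mathsf M^{ij}(x^i_k,u^i_k),\qquad x^i_{k+1}=\mathsf F^i\big(x^i_k,u^i_k,(s^{ji}_k)_{j\in\mathcal N^i}\big),\qquad y^i_k=\mathsf P^i(x^i_k,u^i_k).$$

These maps may depend on the whole graph, and the local memory may have any finite dimension. We write $x_{k+1}=\mathsf F(x_k,u_k)$ and $e_k=\max_i|y^i_k-\operatorname{med}(u_k)|$.

**Definition 2 (Exactness).** A protocol is *exact* if, for every $u$, the set $\hat{\mathcal X}(u)=\{x:\mathsf F(x,u)=x\}$ is nonempty and closed, and all outputs equal $\operatorname{med}(u)$ on it.

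**Example 1.** Open ADMM for the median, with $\alpha\in(0,1)$ and $\rho>0$, is
$$y^i=\arg\min_y\Big\{|y-u^i|+\tfrac{\rho\eta^i}2y^2-y\sum_{j\in\mathcal N^i}x^{ij}\Big\},\qquad x^{ij}_{k+1}=(1-\alpha)x^{ij}_k+\alpha s^{ji}_k,\tag{1}$$
where $s^{ij}=2\rho y^i-x^{ij}$. It is exact, piecewise affine and nonexpansive in $x$. Each link carries two numbers.

### B. The hypotheses of open operator theory

The sets $\hat{\mathcal X}(u_k)$ form the *trajectory of sets of interest* (TSI) of [1]. The two hypotheses, with constants independent of the signals, read as follows.

- **(P1) Paracontractivity.** There is $\gamma\in[0,1)$ such that $d(\mathsf F(x,u),\hat{\mathcal X}(u))\le\gamma\, d(x,\hat{\mathcal X}(u))$ for all $x,u$.
- **(P2) Proportional variation of the TSI.** There is $K$ such that $d_{\rm SH}(\hat{\mathcal X}(u),\hat{\mathcal X}(u'))\le K\|u-u'\|$ for all $u,u'$.

By the triangle inequality, (P1) implies
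$$(1-\gamma)\,d(x,\hat{\mathcal X}(u'))\le\|\mathsf F(x,u')-\mathsf F(x,u)\|\qquad\text{for }x\in\hat{\mathcal X}(u).\tag{2}$$

**Example 2.** Run (1) with $u=(z,-z,0,\dots,0)$ and $z\ne0$. At a fixed point $y^1=0$, which forces $\sum_jx^{1j}=-\operatorname{sign}z$. The fixed-point sets for $z$ and $-z$ are thus at distance at least $2/\sqrt{\eta^1}$, however small $z$ is. So (P2) fails, and (P1) fails by (2).

**Remark 1.** Example 2 contradicts the bound on the variation of the TSI in [1, Lemma 1]. The description of the fixed points in that lemma omits the requirement that the proximal step return the optimal solution.

## III. Lower Bounds on the Message Size

Fix a cut, that is, a partition of $\mathcal V$ into nonempty sets $\mathcal A$ and $\mathcal B$. Let $\mathsf M(x,u)\in\mathbb R^q$ stack all messages crossing it in either direction, and put
$$L=\big\lfloor\log_2\big(1+\min\{|\mathcal A|,|\mathcal B|\}\big)\big\rfloor.$$

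### A. Splicing across a cut

The *splice* of two executions takes the states and signals of the first on $\mathcal A$ and those of the second on $\mathcal B$. If the two executions send the same messages across the cut, their splice is again an execution, because every agent receives what it received before.

Choose disjoint blocks $\mathcal A_l\subseteq\mathcal A$ and $\mathcal B_l\subseteq\mathcal B$ of size $2^{L-l}$, for $l=1,\dots,L$. An odd number $2\nu+1$ of agents remain, and $h=2^L+\nu$. Let $u^\circ$ equal $1$ on $\nu$ of these agents, $-1$ on another $\nu$ of them, and $0$ elsewhere.

Put $v_0=\mathbf 1$ and $v_l=\mathbf 1_{\mathcal A_l}-\mathbf 1_{\mathcal B_l}$. For $t=(t_0,\dots,t_j)$ with $j\le L$, define
$$u(t)=u^\circ+\sum_{l=0}^jt_lv_l.$$
By symmetry, $\operatorname{med}(u(t))=t_0$. For a word $w\in\{+,-\}^j$, possibly empty, let
$$\Omega_w=\{t\in(-1,1)^{j+1}:\operatorname{sign}t_l=w_l\text{ for }1\le l\le j\},$$
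$$\mathcal Z_w=\{\mathsf M(x,u(t)):t\in\Omega_w,\ x\in\hat{\mathcal X}(u(t))\}.$$
We write $w+$ and $w-$ for the two extensions of $w$ by one letter.

**Lemma 1.** *Let $w$ have length $j<L$.*

*(a) If $t\in\Omega_{w+}$, $t'\in\Omega_{w-}$ and $t_0=t_0'$, then the splice of $u(t)$ and $u(t')$ has median at least $t_0+\min_{1\le l\le j+1}\min\{|t_l|,|t'_l|\}$.*

*(b) For an exact protocol, the value of $\mathsf M$ at a fixed point determines the median, and $\mathcal Z_{w+}\cap\mathcal Z_{w-}=\emptyset$.*

*Proof.* (a) The spliced signal is at least the stated value on the $\nu$ agents with $u^\circ=1$, on one of $\mathcal A_l,\mathcal B_l$ for each $l\le j$, and on both $\mathcal A_{j+1}$ and $\mathcal B_{j+1}$. These are $\nu+(2^L-2^{L-j})+2^{L-j}=h$ agents.

(b) Two fixed points with the same $\mathsf M$ splice to a fixed point, whose outputs are the first median on $\mathcal A$ and the second on $\mathcal B$. By exactness, both equal the median of the spliced signal. For a common point of $\mathcal Z_{w+}$ and $\mathcal Z_{w-}$, this contradicts (a). ∎

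### B. A lower bound under either hypothesis

**Lemma 2.** *For an exact protocol satisfying (P2), there is a Lipschitz map $\hat x$ with $\hat x(u)\in\hat{\mathcal X}(u)$ for all $u$.*

*Proof.* A point has a unique projection on a closed set whenever the squared distance is differentiable there, which holds almost everywhere. So some $z$ has a unique projection $\hat x(u)$ on $\hat{\mathcal X}(u)$ for every rational $u$. By (P2), this map is $K$-Lipschitz, and it extends to all $u$ by continuity.

Evaluating the supremum in $d_{\rm SH}$ at $x\in\hat{\mathcal X}(u')$ gives $d(x,\hat{\mathcal X}(u))\le K\|u-u'\|$. Since $\hat{\mathcal X}(u)$ is closed, it contains the extension $\hat x(u)$. ∎

The next lemma shows that each level of ties costs one dimension.

**Lemma 3.** *Let $\Omega\subseteq\mathbb R^a$ be open, and let $G:\Omega\times(-1,1)\to\mathbb R^q$ be Lipschitz with*
$$G(\Omega\times(0,1))\cap G(\Omega\times(-1,0))=\emptyset.$$
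*If $G(\cdot,0)$ has a derivative of rank $a$ at some point, then $G$ has a derivative of rank $a+1$ at some point $(t,\tau)$ with $\tau\neq0$.*

*Proof.* See Section A in the Appendix. ∎

**Theorem 1.** *Consider an exact protocol, and assume one of the following:*

*(a) $\mathsf F$ and $\mathsf M$ are continuous and semialgebraic, and (P1) holds;*

*(b) $\mathsf M$ is locally Lipschitz, and (P2) holds.*

*Then $q\ge L+1$. In particular, $q\ge\lfloor\log_2(n+1)\rfloor$ for a balanced cut, that is, one with $|\mathcal A|=(n-1)/2$.*

*Proof.* (a) The sets $\mathcal Z_w$ are nonempty and semialgebraic. Let $w$ have length less than $L$, and let $t\in\Omega_w$. By (2), every point of $\hat{\mathcal X}(u(t))$ is a limit of points of $\hat{\mathcal X}(u(t,\tau))$ as $\tau\to0$ from either side. Hence $\mathcal Z_w$ lies in the closures of both $\mathcal Z_{w+}$ and $\mathcal Z_{w-}$. These two sets are disjoint, so
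$$\mathcal Z_w\subseteq\big(\overline{\mathcal Z_{w+}}\setminus\mathcal Z_{w+}\big)\cup\big(\overline{\mathcal Z_{w-}}\setminus\mathcal Z_{w-}\big).$$
Every nonempty semialgebraic set satisfies $\dim(\overline{\mathcal Z}\setminus\mathcal Z)<\dim\mathcal Z$ [13, Section 2.8]. Thus one of $\mathcal Z_{w\pm}$ has larger dimension than $\mathcal Z_w$.

For the empty word, $\mathcal Z_w$ is infinite by Lemma 1(b), so its dimension is at least one. After $L$ extensions we obtain a subset of $\mathbb R^q$ of dimension at least $L+1$.

(b) Let $G_j(t)=\mathsf M(\hat x(u(t)),u(t))$ for $t\in(-1,1)^{j+1}$, with $\hat x$ from Lemma 2. These maps are Lipschitz, and $G_{j+1}(t,0)=G_j(t)$. By Lemma 1(b), $G_0$ is injective, so it has a nonzero derivative somewhere.

Suppose that $j<L$ and that $G_j$ has a derivative of rank $j+1$ at a point of some $\Omega_w$. By Lemmas 1(b) and 3, $G_{j+1}$ has a derivative of rank $j+2$ at a point of $\Omega_{w+}$ or $\Omega_{w-}$. By induction, $G_L$ attains rank $L+1$. ∎

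The proof uses only signals in $[-2,2]^n$, so the theorem also holds when the span of the signals is bounded.

### C. A lower bound on the convergence of the estimates

The outputs of a protocol might conceivably converge fast while its state does not. The next result excludes this in a class that contains Open ADMM for the median.

**Theorem 2.** *Consider an exact protocol with $\mathsf F$ and $\mathsf M$ piecewise affine, and with every $\mathsf F(\cdot,u)$ nonexpansive in one fixed norm. If $2q<L$, there are $c>0$ and a bounded set of pairs $(x_0,u)$ such that, for every $k\ge1$, some pair in the set gives, with constant signals,*
$$e_k\ge c\,k^{-(2q+1)}.$$

*Proof.* See Section B in the Appendix. ∎

**Corollary 1.** *Consider an open network that may form any connected graph. Suppose that on each graph it runs an exact piecewise affine protocol with at most $q$ numbers per link. On a path with an odd number $n$ of agents:*

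- *if $n\ge2^{q+1}-1$, both (P1) and (P2) fail;*
- *if $n\ge4^{q+1}-1$ and the protocol is nonexpansive, no bound $e_k\le C\theta^k$ with $\theta<1$ holds uniformly on the bounded set of Theorem 2.*

*Proof.* Apply Theorems 1 and 2 to a middle link. ∎

## IV. Proposed Protocol: Contractive Median Tracking

### A. From circuits to protocols

A *circuit* on $\mathcal G$ is a finite list of scalar registers, each owned by an agent. Each register is either a piecewise linear function of its owner's signal and earlier registers, or a copy of an earlier register of a neighbor. The *load* of a link is the number of copies made across it.

Performing all assignments simultaneously at every step gives a protocol, in which each link carries as many numbers as its load. If the circuit delivers the median to all agents, this protocol has three properties.

1. With constant signals, register $l$ is correct after $l$ steps, from any initial state. The fixed point is unique and Lipschitz in $u$, so the protocol is exact and satisfies (P2).
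2. Storing $\varepsilon^l$ times register $l$ multiplies its Lipschitz constant with respect to register $l'<l$ by $\varepsilon^{l-l'}$. For small $\varepsilon$, the update is then a Euclidean contraction with any prescribed factor, so (P1) holds.
3. After as many steps as there are registers, each output is a Lipschitz function of a fixed number of recent signal vectors. It equals the median when these coincide, so $e_k=O(\sigma)$.

For the average and the maximum, aggregating along a spanning tree and broadcasting the result is a circuit of load two. The median needs two further tools. In the first, the *root* is a fixed agent.

**Lemma 4.** *Let agent $i$ hold $z^i\ge0$, and put $N_z(\tau)=|\{i:z^i>\tau\}|$. There is a circuit of load $O(\log^3n)$ whose result at the root determines a function $g$ with*
$$\tfrac{15}{16}N_z(\tau)\le g(\tau)\le N_z(\tau)\qquad\text{for all }\tau\ge0.$$

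**Lemma 5.** *Let $S$, $f_-$ and $f_+$ be piecewise linear on $\mathbb R^n$, with $f_\pm$ scalar. If $S(u)=S(u')$ implies $f_-(u)\le f_+(u')$, then $f_-\le\varphi\circ S\le f_+$ for some piecewise linear $\varphi$.*

*Proof of Lemmas 4 and 5.* See Section C in the Appendix. ∎

### B. The protocol and its analysis

**Theorem 3.** *For every connected graph and every $\gamma\in(0,1)$, there is an exact piecewise linear protocol that is a $\gamma$-contraction, satisfies (P2), and has $e_k\le C\sigma$ for all $k\ge k_0$. The constants $C$ and $k_0$ depend only on the graph. Each link carries:*

*(a) $O(\log^4n)$ numbers in general;*

*(b) at most $2\lceil\log_2(n+1)\rceil-1$ numbers on the balanced double star, which consists of two adjacent hubs with $(n-3)/2$ and $(n-1)/2$ leaves.*

*Proof.* It suffices to construct circuits for the median with these loads.

(a) The root maintains piecewise linear functions $a,b$ of $u$ with
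$$u_{(h-W)}\le a\le u_{(h)}\le b\le u_{(h+W)}.\tag{3}$$
Initially $W=h-1$, and $a,b$ are the minimum and the maximum. One round proceeds as follows.

1. The root broadcasts $a$ and $b$. Put $c_l=a+l(b-a)/16$ for $0\le l\le16$.
2. For each $l<l'$, the agents run Lemma 4 on $z^i=\max\{0,\min\{u^i-c_l,\ c_{l'}-u^i\}\}$.
3. The agents send the sum $\sum_i\operatorname{proj}(u^i,[a,b])$ to the root along a spanning tree.

Let $S(u)$ stack $a$, $b$ and these results. It is piecewise linear. With $W'=\lfloor W/2\rfloor$, we claim that
$$S(u)=S(u')\quad\Longrightarrow\quad u_{(h-W')}\le u'_{(h)}\le u_{(h+W')}.\tag{4}$$

This is clear if $a=b$. Otherwise let $N(t)=|\{i:u^i\le t\}|$, define $N'$ likewise from $u'$, and put $\Delta=N-N'$. By (3), each of $u,u'$ has at most $2W$ entries in $(a,b)$. So $\Delta$ has variation at most $4W$ there, and it oscillates by at most $W/4$ on one of the sixteen open subintervals. Call this subinterval $I$.

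Let $t$ lie in another subinterval, and let $[c_l,c_{l'}]$ be the smallest closed interval containing both. Reflection about its midpoint sends $t$ to a point $t^*\in I$. For all but finitely many $t$, we have $|N(t)-N(t^*)|=N_z(\tau)$, where $z$ is the vector of step 2 and $\tau=\min\{t-c_l,c_{l'}-t\}$. The same holds for $u'$.

Both counts are at most $2W$ and have the same approximation $g(\tau)$, so both lie in $[g(\tau),g(\tau)+W/8]$. Hence $|\Delta(t)-\Delta(t^*)|\le W/8$. Outside a finite set, $\Delta$ therefore oscillates by at most $W/8+W/4+W/8=W/2$ on $(a,b)$.

Since $\int_a^bN=nb-\sum_i\operatorname{proj}(u^i,[a,b])$, step 3 gives $\int_a^b\Delta=0$. As $\Delta$ takes integer values, $|\Delta|\le W'$ almost everywhere on $(a,b)$.

If $u'_{(h)}<u_{(h-W')}$, the open interval between these numbers lies in $(a,b)$, and on it $N'\ge h$ and $N\le h-W'-1$. If $u_{(h+W')}<u'_{(h)}$, we likewise get $N\ge h+W'$ and $N'\le h-1$ on a subinterval. Both cases are impossible, which proves (4).

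By (4) and two applications of Lemma 5, the root computes from $S(u)$ new values $a,b$ that satisfy (3) with $W'$. After $O(\log n)$ rounds, each of load $O(\log^3n)$, we have $W=0$. The root then broadcasts $a=\operatorname{med}(u)$.

(b) We make Rodeh's halving method [6] continuous. Let $m=(n-1)/2$. The leaves send their signals to their hubs. The first hub sorts its own signal and those of its leaves as $a_1\le\dots\le a_m$. The second sorts those of its leaves as $b_1\ge\dots\ge b_m$.

Let $J_l$ be the closed interval between $a_l$ and $b_l$. The opposite orderings make these intervals pairwise intersecting, so $J=\bigcap_lJ_l$ is nonempty. It is then the set of minimizers of $\sum_l(|y-a_l|+|y-b_l|)$, which is the interval between the two middle values of these $2m$ signals. The median is therefore the projection of the second hub's signal on $J$.

Repeat the last pair $(a_m,b_m)$ until there are $2^R-1$ pairs, where $R=\lceil\log_2(m+1)\rceil$. Run a binary search for $R$ rounds, starting with $I=\mathbb R$. At index $l$, the hubs exchange the projections of $a_l$ and $b_l$ on $I$, and replace $I$ by the interval between these numbers. This interval is $I\cap J_l\supseteq J$. They continue with the larger indices if the first number is smaller, and with the smaller indices otherwise.

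If the two numbers differ, all discarded intervals contain $J_l$. If they agree, $I$ is a single point and equals $J$. Hence the search ends with $I=J$.

The rules must be continuous for arbitrary register contents. To this end, each hub recomputes $I$ and $l$ from the stored messages, projecting each pair on the preceding $I$ before using it. Every sequence of branches then gives a piecewise linear formula on the closed set where its comparisons hold weakly. Two sequences that are valid at the same point first differ at a tie. After a tie, $I$ is a point and both formulas return that point. The formulas thus agree on overlaps.

Counting the final broadcast, the central link has load $2R+1=2\lceil\log_2(n+1)\rceil-1$, and the other links have load two. ∎

### C. Discussion on the set-up and proposed protocol

By Theorems 1 and 3, the message size needed on the double star is $\Theta(\log n)$, and the two bounds differ asymptotically by a factor of two.

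The circuit is built from the graph, so it must be rebuilt when the topology changes, although its registers need no particular initialization. We do not address that rebuilding, and we have not optimized $C$, $k_0$ or the scaling $\varepsilon$. The lower bounds allow the same knowledge of the graph.

## V. Application to Open ADMM

By Example 2, the guarantees of [1] do not cover the median. The next result replaces them for any period in which the graph is fixed. For constant signals, the standard estimate for averaged operators would give only the order $k^{-1/2}$.

**Theorem 4.** *Consider (1) with fixed $\alpha$ and $\rho$, and let $D\ge2$. There is a constant $C$, bounded by a polynomial in $n$ and $D$, such that:*

*(a) if $d(x_0,\hat{\mathcal X}(u_0))\le D$ and $\sigma\le1/C$, then for all $k\ge0$,*
$$e_k\le C\Big(\frac1{k+1}+\sqrt\sigma\Big);$$

*(b) for every $k$, there are constant signals for which the initialization $x^{ij}_0=\rho u^i$ of [1] gives $d(x_0,\hat{\mathcal X}(u))\le2$ and $e_k\ge1/(C(k+1))$;*

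*(c) for every $\sigma\in(0,1/C]$, there are periodic signals of speed $\sigma$ such that $\limsup_ke_k\ge\sqrt\sigma/C$ from every initial state.*

*Proof.* See Section D in the Appendix. ∎

**Remark 2 (Comparison with the state of the art).** Part (b) is compatible with linear convergence for each fixed $u$, as reported in [2], but shows that the constants cannot be uniform in $u$. Part (c) shows that a tracking error proportional to $\sigma$, as in [1, Corollary 2], fails for the median on every graph considered here.

## VI. Conclusions

Exact median consensus needs only two numbers per link. Either hypothesis of open operator theory raises this cost to logarithmically many numbers across a balanced cut, and polylogarithmically many per link suffice for both. Two questions remain open: the optimal message size on general graphs, between $\log n$ and $\log^4n$ in the worst case, and whether the exponent $2q+1$ in Theorem 2 is sharp.

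## References

[1] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, version of January 2025.

[2] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence," *IEEE CDC*, 2023.

[3] N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, "Robust online learning over networks," arXiv:2309.00520.

[4] Z. A. Z. Sanai Dashti, C. Seatzu, and M. Franceschelli, "Dynamic consensus on the median value in open multi-agent systems," *IEEE CDC*, 2019.

[5] S. Yu, Y. Chen, and S. Kar, "Dynamic median consensus over random networks," arXiv:2110.05317.

[6] M. Rodeh, "Finding the median distributively," *J. Comput. Syst. Sci.*, vol. 24, 1982.

[7] F. Kuhn, T. Locher, and R. Wattenhofer, "Tight bounds for distributed selection," *ACM SPAA*, 2007.

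[8] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[9] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[10] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[11] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, vol. 12, 1980.

[12] M. Greenwald and S. Khanna, "Power-conserving computation of order-statistics over sensor networks," *ACM PODS*, 2004.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasil. Math.*, vol. 4, 1960.

[15] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations," *Math. Oper. Res.*, vol. 5, 1980.

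[16] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[17] P. Patrinos, L. Stella, and A. Bemporad, "Douglas–Rachford splitting: Complexity estimates and accelerated variants," *IEEE CDC*, 2014.

## Appendix: Proofs of Lemmas 3–5 and Theorems 2 and 4

### A. Proof of Lemma 3

We use Browder's theorem [14]: if $B$ is a closed ball and $f:B\times[-\varepsilon,\varepsilon]\to B$ is continuous, then $\{(t,\tau):f(t,\tau)=t\}$ has a connected subset that meets both $\tau=-\varepsilon$ and $\tau=\varepsilon$.

After translations and an invertible linear change of coordinates in $\mathbb R^q$, the given point is $0$, and $G=(G_1,G_2)\in\mathbb R^a\times\mathbb R^{q-a}$ with $G_1(t,0)=t+o(\|t\|)$. Choose a closed ball $B\subset\Omega$ of small radius $r$ about $0$, and then a small $\varepsilon>0$, so that
$$\|G_1(t,\tau)-t\|\le r/2\qquad\text{on }Q=B\times[-\varepsilon,\varepsilon].$$

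For $\|b\|\le r/2$, the map $t-G_1(t,\tau)+b$ sends $Q$ into $B$. So $G_1=b$ on a connected set joining the two ends of $Q$. By the disjointness hypothesis, $G$ is not constant on this set. Hence $q>a$, and some coordinate $G_2^l$ maps the set onto an interval of positive length.

Thus, over every such $b$, one of the finitely many compact sets $(G_1,G_2^l)(Q)\subset\mathbb R^{a+1}$ has a slice of positive length. By Fubini's theorem, one of these sets has positive measure. The area formula gives $\int_Q|\det D(G_1,G_2^l)|>0$ for that $l$. The claim follows because $G$ is differentiable almost everywhere and $\{\tau=0\}$ has measure zero. ∎

### B. Proof of Theorem 2

We use Kohlberg's theorem [15]: if a piecewise affine map $f:\mathbb R^N\to\mathbb R^N$ is nonexpansive in some norm, there are vectors $\xi,\zeta$ with $f(\xi+\tau\zeta)=\xi+(\tau+1)\zeta$ for all $\tau\ge0$. We superpose such half-lines at decreasing scales to obtain two executions with equal messages.

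*Step 1: local models.* Let $\Theta=(\mathsf F,\mathsf M)$, a function of $p=(x,u)$. Take finitely many affine functions $\ell$, with linear parts $\ell'$ of unit norm, that define the polyhedra on which $\Theta$ is affine. A *cell* is a nonempty set defined by prescribing the sign, in $\{-,0,+\}$, of every $\ell$. Let $\chi(p)$ be the minimum of $1$ and the nonzero numbers $|\ell(p)|$.

Let $p$ lie in a cell $\mathcal C$, and let $\|a\|<\chi(p)$. The cell of $p+a$ has $p$ in its closure, and depends only on $\mathcal C$ and the signs of the $\ell'(a)$. So there is a piecewise linear map $\Theta_{\mathcal C}=(\mathsf F_{\mathcal C},\mathsf M_{\mathcal C})$, linear where these signs are constant, with
$$\Theta(p+a)=\Theta(p)+\Theta_{\mathcal C}(a)\qquad\text{for }p\in\mathcal C,\ \|a\|<\chi(p).\tag{5}$$
By (5) and homogeneity, $\mathsf F_{\mathcal C}(\cdot,v)$ is nonexpansive for every $v$.

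*Step 2: half-lines indexed by words.* Fix $x^\circ\in\hat{\mathcal X}(u^\circ)$, and assign the cell of $p^\circ=(x^\circ,u^\circ)$ to the empty word. Given the cell $\mathcal C_w$ of a word of length $j<L$, apply Kohlberg's theorem to $\mathsf F_{\mathcal C_w}(\cdot,\pm v_{j+1})$, separately for each sign. Set
$$a_{w\pm}(\tau)=(\xi+\tau\zeta,\ \pm v_{j+1}).$$
After advancing $\xi$ along the half-line, every $\ell'(a_{w\pm}(\tau))$ has constant sign on $\tau\ge0$, and hence nondecreasing absolute value. Let $\mathcal C_{w\pm}$ be the cell entered from $\mathcal C_w$ in the direction $a_{w\pm}(\tau)$. It does not depend on $\tau$, and $\mu_{w\pm}(\tau)=\mathsf M_{\mathcal C_w}(a_{w\pm}(\tau))$ is affine in $\tau$.

There are finitely many words, so some $\kappa\in(0,1)$ has the following properties:

- $\chi(p^\circ)\ge\kappa$;
- every nonzero $|\ell'(a_w(\tau))|$ is at least $\kappa$;
- $\|a_w(\tau)\|\le k/\kappa$ whenever $k\ge1$ and $0\le\tau\le k$.

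*Step 3: executions.* Fix $k\ge1$. Call $(\delta_1,\dots,\delta_j)$ *admissible* if $0<\delta_l\le\kappa^2\delta_{l-1}/(2k)$ for all $l$, where $\delta_0=1$. Write $w|l$ for the prefix of $w$ of length $l$, and put
$$p(\tau)=p^\circ+\sum_{l=1}^j\delta_l\,a_{w|l}(\tau),\qquad0\le\tau\le k.$$

By induction on $j$, we have $p(\tau)\in\mathcal C_w$ and $\chi(p(\tau))\ge\kappa\delta_j$. Indeed, the last term has norm at most $\kappa\delta_{j-1}/2$. So each $\ell$ that was nonzero keeps its sign and has absolute value at least $\kappa\delta_{j-1}/2\ge\kappa\delta_j$. Each $\ell$ that becomes nonzero has absolute value at least $\kappa\delta_j$.

Thus (5) applies to the terms one at a time. It shows that $p(0),\dots,p(k)$ is an execution with constant signal $u(0,w_1\delta_1,\dots,w_j\delta_j)$, and that its messages across the cut are
$$\mathsf M(p^\circ)+\sum_{l=1}^j\delta_l\,\mu_{w|l}(\tau).\tag{6}$$
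Moreover, $\|p(0)-p^\circ\|\le1$.

*Step 4: equal messages.* The affine maps from $\mathbb R$ to $\mathbb R^q$ form a space of dimension $2q$. Take a longest word $w$, possibly empty, for which $\mu_{w|1},\dots,\mu_{w|j}$ are linearly independent, where $j$ is its length. Then $j\le2q<L$. By maximality,
$$\mu_{w+}-\mu_{w-}=\sum_{l\le j}\beta_l\,\mu_{w|l},$$
with coefficients independent of $k$. Put $\beta_{j+1}=0$.

Fix $\varepsilon\in(0,\kappa^2/6]$ with $\varepsilon|\beta_l|\le1/2$ for all $l$, and let $\lambda=\varepsilon/k$. For $1\le l\le j+1$, use $\delta_l=\lambda^l$ with the word $w+$, and use
$$\delta'_l=\lambda^l+\beta_l\lambda^{j+1}\in[\lambda^l/2,\ 3\lambda^l/2]$$
with the word $w-$. Both choices are admissible, and by (6) they give the same messages.

Their splice is an execution that starts within distance $2$ of $p^\circ$. By Lemma 1(a), its median is at least $\lambda^{j+1}/2$, while the first execution has median $0$. An agent of $\mathcal A$ has the same output at step $k$ in both. One of the two therefore has $e_k\ge\lambda^{j+1}/4\ge(\varepsilon/k)^{2q+1}/4$. ∎

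### C. Proofs of Lemmas 4 and 5

*Lemma 4.* Walk around a spanning tree from the root, using each link twice, and number the agents in order of first visit. Starting from singletons, merge consecutive blocks in pairs for $H=\lceil\log_2n\rceil$ levels. The first agent of a block holds its record. In a merge, the record of the second block travels back along the walk. Different merges of one level use disjoint parts of the walk, so each link carries at most $2H$ records.

Let $\theta=1+1/(16H)$ and $\mathcal Q=\{0\}\cup\{\theta^l:l=0,1,\dots,\ \theta^l\le n\}$, so that $|\mathcal Q|=O(\log^2n)$. A record consists of numbers $s_c$ for $c\in\mathcal Q\setminus\{0\}$, with the convention $s_0=+\infty$. It represents the function $g:[0,\infty)\to\mathcal Q$ for which $g(\tau)\ge c$ exactly when $s_c>\tau$.

Agent $i$ starts with $s_1=z^i$ and $s_c=0$ for $c>1$. Two records merge by the piecewise linear rule
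$$s_c=\max\big\{\min\{s'_{c'},s''_{c''}\}:c',c''\in\mathcal Q,\ c'+c''\ge c\big\}.$$
The result represents $g'+g''$ rounded down to $\mathcal Q$. Each level loses at most a factor $\theta$, and $\theta^{-H}\ge e^{-1/16}\ge15/16$. ∎

*Lemma 5.* Cover $\mathbb R^{2n}$ by finitely many polyhedral cones on which both $f_-(u)-f_+(u')$ and $\|S(u)-S(u')\|_1$ are linear. The first function is nonpositive wherever the second vanishes. Comparing them on the finitely many generators of the cones gives $K\ge0$ with
$$f_-(u)-f_+(u')\le K\|S(u)-S(u')\|_1\qquad\text{for all }u,u'.$$
Following McShane [16], put $\varphi(s)=\sup_u\{f_-(u)-K\|S(u)-s\|_1\}$. This function is finite and Lipschitz, and $f_-\le\varphi\circ S\le f_+$.

Restrict the supremum to a cone on which $f_-$ and $S$ are linear. The hypograph of the result is the projection of a polyhedral cone, so the result is piecewise linear. Finally, $\varphi$ is the maximum of finitely many such functions. ∎

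### D. Proof of Theorem 4

Replacing $(u,y)$ by $(\rho u,\rho y)$, we may assume $\rho=1$. The symbol $\lesssim$ hides factors that depend on $\alpha$ and are polynomial in $n$.

Put $(Ay)^{ij}=y^i$, $(Px)^{ij}=x^{ji}$ and $x^\pm=(x\pm Px)/2$. With $y$ the output at $(x,u)$, define
$$r=\mathsf F(x,u)-x=2\alpha(PAy-x^+),\qquad g=A^\top(x-Ay).$$
By (1), $g^i$ is a subgradient of $|\cdot-u^i|$ at $y^i$. Monotonicity of subgradients makes $x\mapsto Ay$ firmly nonexpansive. Hence $\mathsf F(x,u)=(1-\alpha)x+\alpha P(2Ay-x)$ is $\alpha$-averaged in $x$.

Primes denote values at $x'=x+r$ with the same $u$. Averagedness gives
$$\|r'\|^2\le\|r\|^2-\tfrac{1-\alpha}\alpha\|r'-r\|^2.\tag{7}$$
Each $y^i$ is 1-Lipschitz in $u^i$. So $R_k=\|r(x_k,u_k)\|$ satisfies $R_{k+1}\le\|r_k'\|+2n\sigma\le R_k+2n\sigma$.

*Step 1: small residuals.* We have
$$r^{ij}-r^{ji}=2\alpha(y^j-y^i),\qquad\sum_{i,j}r^{ij}=-2\alpha\sum_ig^i.$$
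Choose $\varepsilon_0\in(0,1]$ with $1/\varepsilon_0\lesssim1$ such that $\|r\|\le\varepsilon_0$ implies $|\sum_ig^i|\le1/2$ and $\|A^\top r\|_\infty\le1/(2n)$. Assume $\|r\|\le\varepsilon_0$ in Steps 1 and 2.

If all outputs exceeded the median, at least $h$ of the $g^i$ would equal $1$, giving $\sum_ig^i\ge1$. By symmetry, the outputs cannot all lie below the median either. Connectivity then bounds the error:
$$e\lesssim\|r\|.\tag{8}$$

A sum of $n$ signs is odd, so $|\sum_ig^i|\le1/2$ gives $\sum_i(1-|g^i|)\ge1/2$. Some agent $i$ thus has $|g^i|\le1-1/(2n)$. For this agent $|g^i+(A^\top r)^i|\le1$, so $y'^i=y^i=u^i$.

Let $\delta=y'-y$. Then $r'-r=2\alpha(PA\delta-r^+)$. The antisymmetric part of this identity bounds the differences of $\delta$ along links, and $\delta$ vanishes at one agent. Therefore
$$\|A\delta\|+\|r^+\|\lesssim\|r'-r\|.\tag{9}$$

*Step 2: a potential.* We use a variant of the Douglas–Rachford envelope [17]. With $\bar u=\operatorname{med}(u)\mathbf 1$, let
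$$\Psi(x,u)=\max_v\Big\{\langle Av,x\rangle-\tfrac12\|Av\|^2-\|v-u\|_1\Big\}-\tfrac12\|x^+\|^2+\|\bar u-u\|_1.$$
This function is 2-Lipschitz in $u$ for the 1-norm. The maximum is attained at $v=y$, and is convex in $x$ with gradient $Ay$. Since $Ay-x^+=Pr/(2\alpha)$,
$$\Psi(x',u)-\Psi(x,u)\le\langle Ay'-x^+,r\rangle=\langle A\delta,r\rangle+\frac{2\|r^+\|^2-\|r\|^2}{2\alpha}.$$
Now use $\langle A\delta,r\rangle\le\|A\delta\|^2+\|r\|^2/4$, followed by (9) and (7). The right side is at most $-\|r\|^2/4+C_1(\|r\|^2-\|r'\|^2)$ for some $C_1\lesssim1$.

The entries of $x^-$ sum to zero, so
$$\Psi=\langle y-\bar u,A^\top x^-\rangle-\tfrac12\|Ay-x^+\|^2+\|\bar u-u\|_1-\|y-u\|_1.$$
Here $A^\top x^-=g+A^\top(Ay-x^+)$ has norm $\lesssim1$. By (8), $|\Psi|\lesssim\|r\|$.

Let $U_k=\Psi(x_k,u_k)+C_1R_k^2$, and assume $\sigma\le1$. The estimates above give $C_2$ with $2n\le C_2\lesssim1$ such that, whenever $R_k\le\varepsilon_0$,
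$$|U_k|\le C_2R_k,\qquad U_{k+1}\le U_k-R_k^2/4+C_2\sigma.\tag{10}$$

*Step 3: halving.* Put $b_*=65C_2\sqrt\sigma$. Suppose that $R_s\le b$, where $b>0$ and $b_*\le b\le\varepsilon_0/2$. Let $T=\lceil513C_2/b\rceil\le1026C_2/b$. Then $C_2\sigma T\le b/4$ and $C_2\sigma\le b^2/128$. In particular, $R_k\le2b$ on $[s,s+T]$.

If $R_{s+T}>b/2$, then $R_k>b/4$ on this whole window. Summing (10) gives $Tb^2/128\le4C_2b$, contrary to the choice of $T$. Thus $R_{s+T}\le b/2$.

Suppose now that $R_{k_0}\le\varepsilon_0/2$ and $b_*\le\varepsilon_0/2$. Apply this argument on consecutive windows, with $b_0=\varepsilon_0/2$ and $b_{l+1}=\max\{b_l/2,b_*\}$. A window with $b_l>b_*$ ends by time $k_0+2052C_2/b_l$. Hence $R_k\le\varepsilon_0$ and
$$R_k\lesssim\frac1{k-k_0}+\sqrt\sigma\qquad\text{for all }k>k_0.\tag{11}$$

*Step 4: the initial phase.* Let $\tilde x_k$ start at $x_0$ with the signals frozen at $u_0$. By averagedness, it stays within $D$ of a fixed point, and its squared residual is at most $\alpha D^2/((1-\alpha)(k+1))$. Its residual is thus at most $\varepsilon_0/4$ at some time $k_0\ge1$ that is polynomial in $n$ and $D$.

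Nonexpansiveness gives $\|x_k-\tilde x_k\|\le n\sigma k^2$. For $\sigma$ below an inverse polynomial in $n$ and $D$, we obtain $R_{k_0}\le\varepsilon_0/2$, $b_*\le\varepsilon_0/2$, and $e_k\lesssim D$ for $k\le2k_0$. Together with (8) and (11), this proves (a).

*Step 5: lower bounds.* Let agents 1 and 2 be adjacent, and take $u=(z,-z,0,\dots,0)$, whose median is $0$.

For (b), let $z>0$ be constant and let $x_0=Au$. Then $\|x_k\|\le\|x_0\|+kR_0\lesssim(k+1)z$. For $z=1/(C(k+1))$ with a large enough $C\lesssim1$, we get $|(A^\top x_k)^1-\eta^1z|\le1$, and hence $y^1_k=z$. The state with $x^{12}=-1$, $x^{21}=1$ and zeros elsewhere is a fixed point within distance $2$ of $x_0$.

For (c), let $T=\lceil\sigma^{-1/2}\rceil$, and let $z_k$ move back and forth between $\pm T\sigma$ in steps of size $\sigma$. Suppose that $e_k\le\varepsilon$ for all large $k$, where $0<\varepsilon<T\sigma$. Since
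$$x^+_{k+1}=(1-2\alpha)x^+_k+2\alpha(Ay_k)^+$$
and $|1-2\alpha|<1$, eventually $\|x_k^+\|\lesssim\varepsilon$. Then $R_k\lesssim\varepsilon$, and so $|g^1_{k+1}-g^1_k|\lesssim\varepsilon$.

But $g^1=-1$ at each late maximum of $z_k$, and $g^1=1$ at the minimum $2T$ steps later. Therefore $\varepsilon\gtrsim1/T\ge\sqrt\sigma/2$. Since also $T\sigma\ge\sqrt\sigma$, it follows that $\limsup_ke_k\gtrsim\sqrt\sigma$. ∎
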